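# Limits of Assumption-Free Estimation for Generalizations of Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Shannon's entropy is finite for every distribution on a countable alphabet, and Zhang and Shi (2022) gave a normal limit for its plug-in estimator with no tail condition. They recommend it for entropy-based methods, many of which use entropy to measure dependence. This paper shows how far such a replacement can go. Consider any measure of dependence between $X$ and $Y$ that is continuous in total variation, zero under independence, positive somewhere, and never lowered when $X$ is refined by detail irrelevant to $Y$. We prove that no estimator of it has a convergence rate valid for all distributions. If such detail leaves the measure unchanged, then under tails $O(i^{-s})$ no estimator achieves error $o_P(n^{-(1-1/s)}/\ln^2 n)$ for all distributions. For $1<s\le2$ and finite-valued $Y$, Shannon's plug-in mutual information already attains this bound up to the logarithms. Assumption-free normality becomes possible once the data processing inequality is relaxed by any factor $1+\varepsilon$. We also find the limit law of plug-in generalized mutual information under independence, which Zhang and Shi left open. At their recommended order 2, it requires a centering that can diverge.

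## 1 Introduction

Shannon's entropy can be infinite on a countable alphabet, and when it is finite its estimators can converge arbitrarily slowly. Zhang (2020) introduced generalized Shannon's entropy (GSE) and generalized mutual information (GMI), which are always finite. Zhang and Shi (2022) gave an assumption-free normal limit for the plug-in estimator of GSE. They recommended GSE of order 2 for all entropy-based methods, on the ground that the benefits of Shannon's entropy are retained. They also asked for the behavior of plug-in GMI under independence. Their motivating methods, decision trees and feature selection, use entropy to score the dependence between a feature and a response. We therefore ask which measures of dependence can be estimated at an assumption-free rate.

Negative answers are known for particular functionals. Antos, Devroye and Györfi (1999) treated the Bayes error, and Antos and Kontoyiannis (2001) treated additive functionals, including mutual information. These are the closest earlier results. Ding and Li (2013) and McAllester and Stratos (2020) gave other obstructions for mutual information. Such results leave room to escape by changing the functional, as GSE does for entropy. Kong (2026) considers whole classes of measures obeying the data processing inequality, but studies smoothness and unbiased estimation on fixed finite alphabets. For GMI under independence, Zhang and Zhang (2022) studied finite tables.

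We show that changing the functional cannot give an assumption-free rate, provided it remains continuous and keeps one weak consequence of the data processing inequality. No formula, additivity or differentiability is assumed. The proofs use randomization in the manner of Devroye (1982) and the moment-matching priors of Wu and Yang (2016) and Jiao et al. (2015). The main additional step is to locate, for an arbitrary measure, a set of arbitrarily small probability that still affects its value.

Section 2 contains the definitions and results, and Section 3 applies them to two families of heavy tails. Section 4 discusses their scope. All proofs are in Section 5.

## 2 Main Results

Let $(X,Y)$ take values in $\mathscr X\times\mathscr Y$, where $\mathscr X=\{1,2,\dots\}$ and $\mathscr Y$ is finite or countably infinite. Write $\mathbf p=\{p_{ij}\}$ for the joint distribution and $\mathbf a=\{a_i\}$, $\mathbf b=\{b_j\}$ for the marginals. Let $\mathscr P_{\mathbf b}$ be the set of joint distributions with $Y$-marginal $\mathbf b$, with the $\ell^1$ distance. An estimator is a sequence of real functions $T_n$ of an iid sample of size $n$. Hats denote empirical distributions and plug-in estimators.

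**Definition 1 (GSE and GMI; Zhang, 2020).** For an integer $m\ge2$, raise the entries of a distribution to the power $m$ and normalize. The GSE $H_m$ is Shannon's entropy of the result. For a joint distribution, the GMI $MI_m$ is Shannon's mutual information of the result.

**Definition 2 (Dependence measure).** A dependence measure on $\mathscr P_{\mathbf b}$ is a continuous function $D:\mathscr P_{\mathbf b}\to\mathbb R$ that is zero whenever $X$ and $Y$ are independent and positive for at least one distribution. We write $D(\mathbf p)$ or $D(X,Y)$.

**Definition 3 (Monotone and self-equitable measures).** A map $f:\mathscr X\to\mathscr X$ is *sufficient* if $X$ and $Y$ are conditionally independent given $f(X)$. The measure $D$ is *monotone* if
$$D(f(X),Y)\le D(X,Y)\quad\text{whenever } f \text{ is sufficient}.$$
It is *self-equitable* (Kinney and Atwal, 2014) if equality always holds.

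The data processing inequality implies self-equitability, which implies monotonicity. A measure is also monotone if merging letters of $X$ never increases it. Two examples illustrate the definitions.

**Example 1 (Information gain).** Let $\mathscr Y$ be finite and $\mathbf b$ nondegenerate. Substituting GSE in the information gain of a feature gives
$$G_m=H_m(Y)-\sum_i a_iH_m(Y\mid X=i).$$
The $i$-th summand is continuous in row $i$ of $\mathbf p$ and is at most $a_i\ln|\mathscr Y|$, so $G_m$ is continuous. It is zero under independence, positive when $X$ determines $Y$, and unchanged when proportional rows are merged. Hence $G_m$ is a self-equitable dependence measure. The same argument covers Shannon's mutual information $MI$ and the Gini gain.

**Example 2 (GMI is not monotone).** If $X=Y$ is a fair bit, then $MI_m=\ln2$. Split one letter of $X$ into $K$ equally likely letters. Although $X$ still determines $Y$, $MI_m$ becomes the binary entropy of $1/(1+K^{m-1})$, which tends to 0 as $K\to\infty$.

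Theorem 1 shows that every dependence measure with an assumption-free rate fails to be monotone. In Theorems 1 and 2 the estimator may use knowledge of $\mathbf b$.

**Theorem 1.** *Let $D$ be a monotone dependence measure on $\mathscr P_{\mathbf b}$. For every estimator $T_n$ and every positive sequence $r_n\to0$, there is a $\mathbf p\in\mathscr P_{\mathbf b}$ such that*
$$\limsup_{n\to\infty}P_{\mathbf p}\big(|T_n-D(\mathbf p)|>r_n\big)=1 .$$

**Theorem 2.** *Let $D$ be a self-equitable dependence measure on $\mathscr P_{\mathbf b}$, and let $s>1$. For every estimator $T_n$ there is a $\mathbf p\in\mathscr P_{\mathbf b}$ with $a_i=O(i^{-s})$ such that*
$$P_{\mathbf p}\left(|T_n-D(\mathbf p)|>\frac{n^{-(1-1/s)}}{\ln^2n}\right)>\frac13\quad\text{for infinitely many } n .$$
*In comparison, if $\mathscr Y$ is finite and $a_i=O(i^{-s})$, then $\widehat{MI}-MI=O_P(n^{-(1-1/s)}+n^{-1/2})$.*

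The next result shows that Theorem 1 fails under any multiplicative relaxation of monotonicity.

**Theorem 3.** *For every $\varepsilon>0$ there is an $\ell^1$-continuous function $D_\varepsilon\ge0$ of the joint distribution, symmetric in $X$ and $Y$ and invariant under relabeling, with the following properties.*

1. *$D_\varepsilon=0$ if and only if $X$ and $Y$ are independent.*
2. *$D_\varepsilon(X',Y)\le(1+\varepsilon)D_\varepsilon(X,Y)$ for every Markov chain $X'-X-Y$.*
3. *There is an estimator such that, for every $\mathbf p$, $\sqrt n\,(T_n-D_\varepsilon(\mathbf p))\xrightarrow{d}N(0,\sigma^2(\mathbf p))$ with $0\le\sigma^2(\mathbf p)<\infty$.*

We turn to GMI under independence. Let $A_m=\sum_ia_i^m$ and $B_m=\sum_jb_j^m$. Let $\Pi_{\mathbf a}$ be the projection of $\ell^2$ onto the orthogonal complement of $\{a_i^{m/2}\}$. Let $\lambda_k(\mathbf a)$ be the eigenvalues of the trace-class operator $\Pi_{\mathbf a}\operatorname{diag}(a_i^{m-1}/A_m)\Pi_{\mathbf a}$, and define $\lambda_l(\mathbf b)$ likewise. With iid standard normal $Z_{kl}$, $U=-\ln a_X$ and $V=-\ln b_Y$, put
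$$Q_m=\frac{m^2}2\sum_{k,l}\lambda_k(\mathbf a)\lambda_l(\mathbf b)Z_{kl}^2,\qquad \gamma(L)=\int_0^LP(U>t)\,P(V>L-t)\,dt .$$

**Theorem 4.** *Let $X$ and $Y$ be independent, with arbitrary marginals. If $m\ge3$, then $n\widehat{MI}_m\xrightarrow{d}Q_m$. For $m=2$,*
$$n\widehat{MI}_2-\frac{2\gamma(\ln n)}{A_2B_2}\xrightarrow{d}Q_2 .$$

**Corollary 1.** *Fix $\mathbf a$, let $\mathscr Y$ be infinite, and let $X$ and $Y$ be independent. If Shannon's entropy of $\mathbf a$ is finite, then $n\widehat{MI}_2\xrightarrow{d}Q_2$ for every $\mathbf b$. If it is infinite, then $n\widehat{MI}_2\to\infty$ in probability for some $\mathbf b$.*

## 3 Examples

Zhang and Shi simulated the Zeta distribution with $s=1.5$, where their confidence intervals for GSE perform well. Consider features with $a_i=O(i^{-1.5})$ and a fair binary response. By Theorem 2 and Example 1, every estimator of the GSE gain $G_m$ has a distribution in this class at which its error exceeds $n^{-1/3}/\ln^2n$ with probability above $1/3$, infinitely often. Applying this to midpoints shows that no interval of length $O_P(n^{-1/2})$ has asymptotic 95% coverage of $G_m$ at every such distribution. Shannon's plug-in gain has error $O_P(n^{-1/3})$ on the same class.

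Next let $X$ and $Y$ be independent with
$$a_i=b_i\propto\frac1{(i+1)\ln^{1+\rho}(i+1)},\qquad0<\rho<1 .$$
Both Shannon entropies are infinite. Here $P(U>t)\asymp(1+t)^{-\rho}$, so $\gamma(L)\asymp L^{1-2\rho}$. For $\rho>1/2$, Theorem 4 gives $n\widehat{MI}_2\xrightarrow{d}Q_2$. For $\rho<1/2$, the statistic grows like $(\ln n)^{1-2\rho}$. A test that compares it with a fixed critical value then rejects a true hypothesis of independence with probability tending to one.

## 4 Discussion

A dependence measure cannot be both monotone and estimable at an assumption-free rate. Theorem 3 shows that approximate monotonicity is compatible with such a rate. The continuity in Definition 2 cannot be dropped either. The indicator of dependence obeys the data processing inequality, and the test in the proof of Theorem 3 recovers it exactly with probability tending to one.

Corollary 1 shows that finiteness of Shannon's entropy, the condition GSE was designed to avoid, reappears at order 2. One remedy is to use order 3. Another is to center with
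$$\hat\gamma_n=\sum_{i,j}\hat p_{ij}\ln_+\frac1{n\hat a_i\hat b_j},$$
where $\ln_+=\max(\ln,0)$ and empty cells contribute zero. The proof of Theorem 4 gives $n\widehat{MI}_2-2\hat\gamma_n/\sum\hat p_{ij}^2\xrightarrow{d}Q_2$ for every independent pair.

The lower bounds concern one fixed distribution and infinitely many sample sizes, rather than all sample sizes. We do not determine the optimal logarithmic factor in Theorem 2. The convergence in Theorem 3 is pointwise, and its variance vanishes under independence.

## 5 Proofs

We first describe the distributions used for Theorems 1 and 2. Let $D$ be monotone. A relabeling of $X$ and its inverse are both sufficient, so $D$ does not depend on labels.

Take a distribution with $D>0$ and merge all letters from $J$ onward. For large $J$, continuity gives a table $\mathbf q^1\in\mathscr P_{\mathbf b}$ with $J$ rows and $D(\mathbf q^1)>0$. Let $\mathbf q^0$ have $J$ rows, each equal to $\mathbf b/J$. A *block* of weight $w$ and type $\tau\in\{0,1\}$ is a set of $J$ letters carrying the table $w\mathbf q^\tau$. Within every block, $Y$ has law $\mathbf b$. Merging blocks of the same type row by row is sufficient.

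A *partial table* $S$ is a finite set of disjoint blocks of total weight $1-w$, where $w>0$ is called its *slack*. An *extension* is a partial table containing $S$. A *completion* adds finitely or countably many blocks of total weight $w$ on unused letters. Completions belong to $\mathscr P_{\mathbf b}$, and any two are within $2w$ in $\ell^1$.

Complete $S$ by $2^k$ equal blocks of type $\tau$. By monotonicity, the value of $D$ is nondecreasing in $k$. Call its limit $h_\tau(S)\in(-\infty,\infty]$. We say that $S$ *straddles* $t\in\mathbb R$ if
$$h_0(S)\le t<h_1(S).$$
The empty table straddles 0.

We need six lemmas. The first three are for Theorem 1.

**Lemma 1 (Reducing the slack).** *Let $S$ have slack $w$ and straddle $t$, and let $M\ge2$ be a power of 2. For every sufficiently large $k$, some extension of $S$ by $(M-1)2^k$ blocks of weight $w/(M2^k)$ straddles $t$.*

**Lemma 2 (Fixing the value).** *If $S$ straddles $t$ and $\eta>0$, then some extension straddles $t$ and satisfies $|D(\mathbf p)-t|<\eta$ for all of its completions $\mathbf p$.*

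**Lemma 3 (One bad sample size).** *Fix $T_n$ and $r_n\to0$. Let $S$ straddle some level, and let $R\ge2$ be an integer. There are $n\ge R$ and an extension of $S$, with at most half the slack and straddling some level, all of whose completions satisfy $P_{\mathbf p}(|T_n-D(\mathbf p)|\le r_n)\le3/R$.*

The next lemma, used for Theorem 2, is classical Chebyshev extrapolation.

**Lemma 4 (Extrapolation weights).** *For every integer $L\ge2$ there are distinct $x_0,\dots,x_L\in[L^{-2},1]$ and reals $\sigma_l$ such that $\sum_l\sigma_l=1$, $\sum_l|\sigma_l|\le9$, and $\sum_l\sigma_lx_l^d=0$ for $1\le d\le L$.*

The last two lemmas are for Theorem 4. Let $\phi(x,y)=x\ln(x/y)-x+y$, with $\phi(0,0)=0$. For $y>0$ we have $0\le\phi(x,y)\le(x-y)^2/y$. Put $\hat\pi_{ij}=\hat a_i\hat b_j$, and let $c_{ij}$ be the $(i,j)$ summand of $\hat\gamma_n$.

**Lemma 5 (Cell bound).** *Under independence, for a constant $C$ depending only on $m$,*
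$$E\left|n\,\phi(\hat p_{ij}^m,\hat\pi_{ij}^m)-2c_{ij}1[m=2]\right|\le Ca_ib_j .$$

**Lemma 6 (Centering).** *Under independence, $\hat\gamma_n-\gamma(\ln n)\to0$ in probability.*

*Proof of Lemma 1.* Complete $S$ by $M$ groups, each of $2^k$ blocks of weight $w/(M2^k)$. Let $F_l(k)$ be the value of $D$ when the first $l$ groups have type 1 and the others have type 0. As $k\to\infty$, $F_l(k)$ increases to a limit $F_l$, and
$$F_0=h_0(S)\le t<h_1(S)=F_M.$$
Choose $l$ with $F_{l-1}\le t<F_l$, and take any $k$ large enough that $F_l(k)>t$.

Let $S'$ be the table defining $F_l(k)$ with group $l$ removed. Then $h_1(S')\ge F_l(k)>t$. For $k'\ge k$, the completion of $S'$ by $2^{k'}$ equal blocks of type 0 is a sufficient merging of the table defining $F_{l-1}(k')$. Hence $h_0(S')\le F_{l-1}\le t$. ∎

*Proof of Lemma 2.* Iterate Lemma 1 with $M=2$ to obtain $S\subset S_1\subset S_2\subset\cdots$, all straddling $t$, with slack tending to zero. Their union is a distribution $\mathbf p^*$ that completes each $S_k$. By continuity at $\mathbf p^*$, the values of $D$ on the completions of $S_k$ converge uniformly to $D(\mathbf p^*)$. In particular $h_0(S_k)$ and $h_1(S_k)$ both converge to $D(\mathbf p^*)$, which forces $D(\mathbf p^*)=t$. Take $S_k$ with $k$ large. ∎

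*Proof of Lemma 3.* The table $S$ straddles every point of $[h_0(S),h_1(S))$. Choose $R$ distinct such points $t_u$, and then $\eta>0$ so that the intervals $I_u=(t_u-2\eta,t_u+2\eta)$ are disjoint. Choose $n\ge R$ with $r_n<\eta$, and a power of two $M\ge Rn^2$. Lemma 1, with one $k$ large enough for every $u$, gives extensions $S_u$ straddling $t_u$.

Each $S_u$ has $J(M-1)2^k\ge n$ new rows. Fix a set $\mathscr A$ of that many unused letters, the same for all $u$, and place the new rows on $\mathscr A$ by a uniformly random bijection. This does not affect straddling. Complete $S_u$ by one further block, of weight $w/M$, where $w$ is the slack of $S$.

Define a reference law $P^*$ for the sample as follows. Each observation independently comes from the normalized table $S$ with probability $1-w$. The remaining observations have iid $Y$-values with law $\mathbf b$ and, independently, $X$-values drawn uniformly without replacement from $\mathscr A$. This law does not depend on $u$.

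Under the randomized completion of $S_u$, draw the rows and $Y$-values first and the bijection afterwards. Observations outside $S$ have iid $Y$-values with law $\mathbf b$. The probability that some observation lies in the last block, or that two lie in the same new block, is at most
$$\frac nM+\binom n2\frac1M\le\frac1R.$$
Given any other outcome of the rows and $Y$-values, the labels outside $S$ are uniform without replacement from $\mathscr A$. Thus the law of the sample, averaged over the bijection, is within $1/R$ of $P^*$ in total variation.

Choose $u$ with $P^*(T_n\in I_u)\le1/R$. Some bijection then gives $P(T_n\in I_u)\le2/R$, and we fix it. Passing to any other completion of $S_u$ changes this probability by at most $nw/M\le1/R$.

Finally apply Lemma 2 to $S_u$, $t_u$ and $\eta$. For every completion $\mathbf p$ of the resulting table, $|T_n-D(\mathbf p)|\le r_n$ implies $T_n\in I_u$. That event has probability at most $3/R$. ∎

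*Proof of Lemma 4.* Let $P_L$ be the Chebyshev polynomial of degree $L$ rescaled to $[L^{-2},1]$. Let $x_l$ be the points where it alternates between $\pm1$, and let $\sigma_l$ be the value at 0 of the $l$-th Lagrange basis polynomial. Then $\sum_l\sigma_lP(x_l)=P(0)$ whenever $\deg P\le L$. The signs of the $\sigma_l$ alternate, so
$$\sum_l|\sigma_l|=|P_L(0)|\le\left(\frac{L+1}{L-1}\right)^L\le9 .\qquad∎$$

*Proof of Lemma 5.* Condition on $\hat{\mathbf a}$ and $\hat{\mathbf b}$. Then $N=n\hat p_{ij}$ is hypergeometric with mean $\mu=n\hat\pi_{ij}$, and
$$n\,\phi(\hat p_{ij}^m,\hat\pi_{ij}^m)=n^{1-m}\phi(N^m,\mu^m).$$
The mean of a convex function of $N$ is at most its mean under the corresponding binomial law (Hoeffding, 1963, Theorem 4), and hence at most its mean under the Poisson law with mean $\mu$. The case $\mu=0$ is trivial.

If $\mu\ge1$, then $c_{ij}=0$ and $E(N-\mu)^{2k}\le C_k\mu^k$. Since $|N^m-\mu^m|\le C(\mu^{m-1}|N-\mu|+|N-\mu|^m)$,
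$$E\phi(N^m,\mu^m)\le\mu^{-m}E(N^m-\mu^m)^2\le C\mu^{m-1}\le Cn^{m-2}\mu .$$

If $0<\mu<1$, then $\mu\ge1/n$, $EN^{m+1}\le C\mu$, and $EN(N-1)\le\mu^2$. Write
$$\phi(N^m,\mu^m)=mN^m\ln(1/\mu)+\left[mN^m\ln N-N^m+\mu^m\right].$$
The bracket has absolute mean at most $C\mu$. For $m\ge3$, the first term has mean at most $C\mu\ln n\le Cn^{m-2}\mu$. For $m=2$, it equals $2nc_{ij}+2N(N-1)\ln(1/\mu)$, and the last term has mean at most $2\mu^2\ln(1/\mu)\le\mu$.

In every case, the absolute value in the lemma has conditional mean at most $C\mu/n=C\hat a_i\hat b_j$. Taking expectations finishes the proof. ∎

*Proof of Lemma 6.* Let $L=\ln n$. For observation $k$, let $U_k=-\ln a_{X_k}$ and $\hat U_k=-\ln\hat a_{X_k}$, and define $V_k,\hat V_k$ likewise. Put
$$\hat W_k=(\hat U_k+\hat V_k-L)_+,\qquad W_k=(U_k\wedge L+V_k\wedge L-L)_+ .$$
Then $\hat\gamma_n=n^{-1}\sum_k\hat W_k$. Also $W_k$ is the length of $\{t\in[0,L]:U_k>t,\ V_k>L-t\}$. So $n^{-1}\sum_kW_k$ has mean $\gamma(L)$ and variance at most $L^2/n$. By exchangeability, it remains to show that $E|\hat W_1-W_1|\to0$.

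Let $\rho=n\hat a_{X_1}/\max(1,na_{X_1})$, so that $\ln\rho=U_1\wedge L-\hat U_1$. Given $X_1=i$, the count $n\hat a_i$ is $1+\mathrm{Bin}(n-1,a_i)$. This gives $E\rho\le2$ and $E\rho^{-1}\le1$, so $E\ln^2\rho\le E(\rho+\rho^{-1}-2)\le1$. The same holds for $Y$, and hence $\hat W_1-W_1$ is bounded in $L^2$.

Since $U_1,V_1,\hat U_1,\hat V_1$ are $O_P(1)$, both $\hat W_1$ and $W_1$ are zero with probability tending to one. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 1.* Start from the empty table and apply Lemma 3 successively with $R=2,3,\dots$. The slack tends to zero, so the union of the resulting tables is a distribution $\mathbf p$ that completes all of them. For each $R$ there is then an $n\ge R$ with $P_{\mathbf p}(|T_n-D(\mathbf p)|>r_n)\ge1-3/R$. ∎

*Proof of Theorem 2.* Put $r_n=n^{-(1-1/s)}/\ln^2n$.

*Step 1: a compact family.* A distribution made of blocks merges sufficiently into one block of each type. Its $D$-value is therefore $g(\theta)$, where $\theta$ is the total weight of type 1. The function $g$ is continuous, with $g(0)=0<g(1)$.

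Choose $\eta\in(0,1/2)$ with $g(\eta)\ne g(1-\eta)$, and restrict $g$ to $[\eta,1-\eta]$. Let $\Theta$ be the nonempty compact set of points where this restriction is not locally constant. Choose $c>0$ with $c\sum_kk^{-s}\le\eta/2$, and form the compact metrizable space
$$\Omega=\Theta\times\prod_{k\ge1}\big([0,ck^{-s}]\times\{0,1\}\times\mathbb Z_J\big).$$

For $\omega=(\theta,(w_k,\tau_k,z_k)_k)$, define $\mathbf p_\omega$ on consecutive letters as follows. First come two *reservoir* blocks, of types 1 and 0, with weights
$$\theta-\sum_kw_k\tau_k\qquad\text{and}\qquad1-\theta-\sum_kw_k(1-\tau_k).$$
Both weights are at least $\eta/2$. Then come blocks $k=1,2,\dots$, of weight $w_k$ and type $\tau_k$, with rows cyclically shifted by $z_k$. The map $\omega\mapsto\mathbf p_\omega$ is continuous, $a_i=O(i^{-s})$, and $D(\mathbf p_\omega)=g(\theta)$.

The set $\mathcal B_n=\{\omega:P_\omega(|T_n-g(\theta)|>r_n)>1/3\}$ is open, because the probability is a sum over samples of nonnegative lower semicontinuous functions of $\omega$. We show that each nonempty open $O\subset\Omega$ meets $\mathcal B_n$ for all large $n$. Baire's theorem then gives a point of $\bigcap_N\bigcup_{n\ge N}\mathcal B_n$, as required.

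*Step 2: two separated values.* The set $O$ contains every $\omega$ whose first $k_0$ triples have certain fixed values and whose $\theta$ lies in $\Theta\cap I$, for some relatively open interval $I$ meeting $\Theta$. Choose $u<v$ in $I$ with $g(u)\ne g(v)$, and put $\kappa=|g(v)-g(u)|/(2(v-u))$. Set
$$\nu=2n,\quad L=\lceil\ln n\rceil,\quad\Lambda=\frac L{50},\quad K=\left\lfloor\frac12\left(\frac{c\nu}\Lambda\right)^{1/s}\right\rfloor,\quad\delta=\frac{K\Lambda}{9\nu L^2}.$$
Then $\delta\asymp n^{-(1-1/s)}(\ln n)^{-1-1/s}$, so $r_n=o(\delta)$. Take $n$ large enough that $K\ge k_0$, $\delta\le v-u$ and $\kappa\delta>2r_n$.

Cut $[u,v]$ into at most $2(v-u)/\delta$ intervals of length at most $\delta$. Across one of them, $g$ changes by at least $\kappa\delta$. Moving its endpoints inward to the nearest points of $\Theta$ does not change their $g$-values. We obtain $\theta_0<\theta_1$ in $\Theta\cap I$ with
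$$\Delta:=\theta_1-\theta_0\le\delta,\qquad|g(\theta_1)-g(\theta_0)|>2r_n. \tag{1}$$

*Step 3: two priors on $O$.* Take $x_l,\sigma_l$ from Lemma 4 and put $y_l=\Lambda x_l/\nu\le c(2K)^{-s}$. Under prior $h\in\{0,1\}$, set $\theta=\theta_h$ and keep the first $k_0$ triples fixed. Draw blocks $K<k\le2K$ independently as follows.

- The shift is uniform on $\mathbb Z_J$.
- With probability $\Delta|\sigma_l|/(Ky_l)$, the weight is $y_l$. The type is then $h$ if $\sigma_l>0$ and $1-h$ otherwise.
- With the remaining probability, the weight is 0.

The probabilities in the second item sum to at most $9\delta\nu L^2/(K\Lambda)=1$. All other blocks with $k>k_0$ have weight 0.

The mean of $\sum_kw_k$ is the same under both priors. The mean of $\sum_kw_k\tau_k$ is larger under prior 1 by $\Delta\sum_l\sigma_l=\Delta$. Hence each reservoir weight has the same mean under both priors. Its variance is at most $\Delta\sum_l|\sigma_l|y_l\le9\delta\Lambda/\nu$.

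*Step 4: the priors are indistinguishable.* Draw a Poisson number of observations with mean $\nu$. Given $\omega$, the data in different blocks are independent.

Poisson laws with means $x$ and $y$ are within $|\sqrt x-\sqrt y|$ in total variation. Replacing the reservoir weights by their means therefore changes either mixture law by $O(\sqrt{\delta\Lambda/\eta})=o(1)$. After this replacement, both mixtures are products over blocks, and they differ only in the $K$ random blocks.

Let $P_{\tau,N}$ be the law of $N$ observations from a block of type $\tau$, averaged over the shift. For $N=1$ the row is uniform and independent of $Y$, so $P_{0,N}=P_{1,N}$ for $N\le1$. The two laws of the data in one random block thus differ by $\sum_{N\ge2}\beta_N(P_{1,N}-P_{0,N})$, where
$$\beta_N=\frac{\nu\Delta}K\sum_l\sigma_l\,e^{-\Lambda x_l}\frac{(\Lambda x_l)^{N-1}}{N!}.$$
Expand the exponential. There is no constant term, and the powers of $x_l$ from 1 to $L$ cancel by Lemma 4. Since $(2\Lambda)^d/d!\le(2e/50)^d\le e^{-2d}$ for $d>L$,
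$$\sum_{N\ge2}|\beta_N|\le\frac{9\nu\Delta}K\sum_{d>L}\frac{(2\Lambda)^d}{d!}\le\frac{18}{Kn}.$$

Summing over the $K$ blocks, the two mixtures are $o(1)$ apart. A Poisson sample with mean $2n$ has at least $n$ observations with probability tending to one, so the same holds for samples of size $n$.

By (1), the events $\{|T_n-g(\theta_h)|\le r_n\}$, $h=0,1$, are disjoint. Under one of the priors, the probability of error is therefore at least $1/2-o(1)$. So $O$ meets $\mathcal B_n$ for all large $n$.

*Step 5: the comparison.* This is a standard calculation. The plug-in conditional entropy equals
$$-\frac1n\sum_{k=1}^n\ln p(Y_k\mid X_k)-\sum_i\hat a_i\,\mathrm{KL}\big(\hat p(\cdot\mid i)\,\|\,p(\cdot\mid i)\big).$$
For finite $\mathscr Y$, the first term is an iid average with mean $H(Y\mid X)$ and finite variance. Bounding KL by $\chi^2$ and conditioning on $\hat{\mathbf a}$ shows that the second sum has mean at most
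$$\frac{|\mathscr Y|}n\sum_iP(\hat a_i>0)\le|\mathscr Y|\sum_i\min(a_i,1/n)=O(n^{-(1-1/s)}).$$
Finally, $\hat H(Y)-H(Y)=O_P(n^{-1/2})$. ∎

*Proof of Theorem 3.* Let $\pi_{ij}=a_ib_j$ and $z_{ij}=p_{ij}+\pi_{ij}$. With $0/0=0$, define
$$R_\delta=\sum_{i,j}\frac{(p_{ij}-\pi_{ij})^2}{z_{ij}+\delta},\qquad M_\delta=\sum_{i,j}\frac{z_{ij}\delta}{z_{ij}+\delta}=2-\sum_{i,j}\frac{z_{ij}^2}{z_{ij}+\delta}.$$
Here $R_0$ is the triangular discrimination between $\mathbf p$ and $\boldsymbol\pi$. It is an $f$-divergence, so it obeys the data processing inequality. Termwise comparison gives $R_0\le\|\mathbf p-\boldsymbol\pi\|_1$ and $0\le R_0-R_\delta\le M_\delta$.

Set $D_\varepsilon=0$ under independence. Otherwise, $M_\delta-\varepsilon R_\delta$ increases continuously and strictly from $-\varepsilon R_0<0$ to 2 as $\delta$ runs over $(0,\infty)$. Let $\delta(\mathbf p)$ be its unique zero, and set $D_\varepsilon=R_{\delta(\mathbf p)}$. This definition is symmetric and independent of labels, and
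$$\frac{R_0}{1+\varepsilon}\le D_\varepsilon\le R_0 .$$
Properties 1 and 2 follow, as does continuity at independent distributions.

Fix a dependent $\mathbf p$. Regard $R_\delta$ and the last expression for $M_\delta$ as functions of $(\mathbf p,\boldsymbol\pi,\delta)\in\ell^2\times\ell^2\times\mathbb R$. Near the given point the denominators are bounded away from zero, so their reciprocals form a smooth map into $\ell^\infty$. The sum of coordinatewise products is a bounded trilinear form on $\ell^2\times\ell^2\times\ell^\infty$. Hence both functions are smooth. Moreover,
$$\partial_\delta(M_\delta-\varepsilon R_\delta)\ge\sum_{i,j} \frac{z_{ij}^2}{(z_{ij}+\delta)^2}>0 .$$
By the implicit function theorem and uniqueness of the zero, $D_\varepsilon$ agrees locally with a smooth function of $(\mathbf p,\boldsymbol\pi)$, and thus of $(\mathbf p,\mathbf a,\mathbf b)\in(\ell^2)^3$. In particular, it is continuous at $\mathbf p$.

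The triple $(\hat{\mathbf p},\hat{\mathbf a},\hat{\mathbf b})$ is an average of bounded iid vectors in a Hilbert space. The central limit theorem and the delta method show that $\sqrt n\,(D_\varepsilon(\hat{\mathbf p})-D_\varepsilon(\mathbf p))$ has a centered normal limit.

Now take
$$T_n=D_\varepsilon(\hat{\mathbf p})\,1\big[\|\hat{\mathbf p}-\hat{\boldsymbol\pi}\|_2>n^{-1/4}\big].$$
For every distribution, $\|\hat{\mathbf p}-\hat{\boldsymbol\pi}\|_2=\|\mathbf p-\boldsymbol\pi\|_2+O_P(n^{-1/2})$. With probability tending to one, the indicator is therefore 1 under dependence and 0 under independence. This proves property 3. ∎

*Proof of Theorem 4.* Discard letters of probability zero. Put $x_{ij}=\hat p_{ij}^m$ and $y_{ij}=\hat\pi_{ij}^m$, and let a subscript $+$ denote summation. Since $y_{ij}y_{++}=y_{i+}y_{+j}$,
$$x_{++}\widehat{MI}_m=\sum_{i,j}\phi(x_{ij},y_{ij})-\sum_i\phi(x_{i+},y_{i+})-\sum_j\phi(x_{+j},y_{+j})+\phi(x_{++},y_{++}). \tag{2}$$

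By the Hilbert space central limit theorem, $\Gamma_n=\sqrt n(\hat{\mathbf p}-\hat{\boldsymbol\pi})$ converges in law in $\ell^2$ to a centered Gaussian $\Gamma$ with covariance
$$(\operatorname{diag}\mathbf a-\mathbf a\mathbf a^{\mathsf T})\otimes(\operatorname{diag}\mathbf b-\mathbf b\mathbf b^{\mathsf T}).$$
The array $\{\sum_{l<m}\hat p_{ij}^{\,l}\hat\pi_{ij}^{\,m-1-l}\}$ converges in probability in $\ell^2$ to $\{mp_{ij}^{m-1}\}$. Therefore $\sqrt n(x-y)$ converges in law in $\ell^1$ to $\{mp_{ij}^{m-1}\Gamma_{ij}\}$.

Write $\alpha_i=a_i^m/A_m$, $\beta_j=b_j^m/B_m$ and $\zeta_{ij}=m\sqrt{\alpha_i\beta_j}\,\Gamma_{ij}/p_{ij}$. Then $\zeta\in\ell^2$ almost surely, because $\sum p_{ij}^{m-1}<\infty$. Restrict the three displayed sums in (2) to indices at most $K$, and multiply by $n/(A_mB_m)$. By Taylor expansion of $\phi$, the right side converges in law to
$$\frac12\Big[\sum_{i,j\le K}\zeta_{ij}^2-\sum_{i\le K}\Big(\sum_j\sqrt{\beta_j}\zeta_{ij}\Big)^2-\sum_{j\le K}\Big(\sum_i\sqrt{\alpha_i}\zeta_{ij}\Big)^2+\Big(\sum_{i,j}\sqrt{\alpha_i\beta_j}\zeta_{ij}\Big)^2\Big].$$
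As $K\to\infty$, this tends almost surely to $\frac12\|(\Pi_{\mathbf a}\otimes\Pi_{\mathbf b})\zeta\|_2^2$.

The covariance of $\zeta/m$ is the tensor product of $\operatorname{diag}(\alpha_i/a_i)-\sqrt\alpha\sqrt\alpha^{\mathsf T}$ and its analogue for $\mathbf b$. The projections remove the rank-one terms, so the limit has the law of $Q_m$.

It remains to control the omitted terms. By the mean value theorem and the Cauchy–Schwarz inequality,
$$|x_{i+}-y_{i+}|\le2m\,\hat a_i^{m-1}\|\hat p_{i\cdot}-\hat\pi_{i\cdot}\|_2 .$$
Since $y_{i+}=\hat a_i^m\hat B_m$,
$$n\sum_{i>K}\phi(x_{i+},y_{i+})\le\frac{4m^2}{\hat B_m}\sum_{i>K}\sum_j\Gamma_{n,ij}^2 .$$
This tends to zero in probability as $n\to\infty$ and then $K\to\infty$. The columns are treated in the same way.

By Lemma 5, $n$ times the sum over omitted cells, less $2\cdot1[m=2]\sum_{\max(i,j)>K}c_{ij}$, has absolute mean at most $C\sum_{\max(i,j)>K}a_ib_j$. This tends to zero as $K\to\infty$, uniformly in $n$. For each fixed cell, $c_{ij}=0$ with probability tending to one. Letting $n\to\infty$ and then $K\to\infty$, we conclude that
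$$n\,x_{++}\widehat{MI}_m-2\hat\gamma_n1[m=2]\xrightarrow{d}A_mB_mQ_m .$$
Finally, $x_{++}=A_mB_m+O_P(n^{-1/2})$ and $\gamma(\ln n)\le\ln n$. Dividing by $x_{++}$ and applying Lemma 6 proves the theorem. ∎

*Proof of Corollary 1.* Shannon's entropy of $\mathbf a$ is $EU=\int_0^\infty P(U>t)\,dt$. If it is finite, dominated convergence gives $\gamma(L)\to0$ for every $\mathbf b$, and Theorem 4 applies.

If it is infinite, choose $L_k\uparrow\infty$ with $E(U\wedge L_k)\ge4^k$. Construct $\mathbf b$ by spreading mass $2^{-k}$, for each $k\ge1$, over letters of probability less than $e^{-L_{k+1}}$. For $L_k\le L\le L_{k+1}$,
$$\gamma(L)\ge P(V>L)\,E(U\wedge L)\ge2^k .$$
Thus $\gamma(L)\to\infty$, and Theorem 4 gives $n\widehat{MI}_2\to\infty$ in probability. ∎
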